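\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\pmax}{p_{\max}}

\title[]{Percolation on Arbitrary Graphs, Small Eigenvalues and Applications to Near Neighbor Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
If we take $n$ points in any metric space and join each point to each of its $K$ nearest neighbors with probability $k/K$, where $k>1$ is fixed, then we obtain a graph with $O(n)$ edges. We prove that, for $K\geq \operatorname{polylog} n$, its large components retain the small Laplacian eigenvalues of the full $K$-nearest neighbor graph. All eigenvalues below $1/\operatorname{polylog} n$ are reproduced up to a constant factor, which tends to 1 as $k\to\infty$, and an additive error $\operatorname{polylog}(n)/K$. Nothing is assumed about the points. This is a special case of a theorem on all random graphs with independent edges, edge probabilities at most $1/\operatorname{polylog} n$ and expected degrees at least $\lambda>1$; in that theorem the additive error is optimal up to logarithms. For supercritical percolation on any regular graph of degree at least $\operatorname{polylog} n$ we find the factor exactly: it is $1-2/\bar d$, where $\bar d$ is the limiting mean degree of the large components. For uniform points in a cube and for spread-out percolation, under the same condition on the degree, the additive error disappears.
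\end{abstract}

\maketitle

\section{Introduction and Main Results}

\subsection{Introduction.} The following question comes up whenever a large data set is turned into a graph.
\begin{quote}
Suppose that we keep, at random, only a few of the edges from each point to its $K$ nearest neighbors. Does the Laplacian of the thinned graph still have the right small eigenvalues and eigenvectors?
\end{quote}
Linderman, Mishne, Kluger \& Steinerberger \cite{lmks} proved that, for uniform points in a cube, keeping $O(\log\log n)$ out of $O(\log n)$ neighbors leaves a component of size $n-o(n)$; see also Broutin, Devroye \& Lugosi \cite{bdl}. They observed that very few random neighbors give a good spectral embedding of handwritten digits, and they raised the question of how the spectrum behaves. Such data is neither uniform nor known to lie on a manifold. The convergence theory of graph Laplacians \cite{av,cgt} relies on a geometric model, and we would like an answer that does not.

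General random matrix theory does not provide one. If the expected degrees are about $k$, then the normalized Laplacian is within $O(\sqrt{\log n/k})$ of that of the expected graph \cite{cr,oli}. Regularization improves this to $O(1/\sqrt k)$ \cite{llv}. For bounded $k$ these errors are constants, and they swamp the small eigenvalues. The additive sparsifiers of Bansal, Svensson \& Trevisan \cite{bst} likewise have constant error when they have $O(n)$ edges. Multiplicative sparsifiers \cite{bss,ss} select their edges by a computation on the whole graph. At bounded degree, the non-backtracking matrix recovers the outlying eigenvalues of a low-rank model \cite{blm,sm}. For neighbor sampling in an arbitrary graph, Holm, King, Thorup, Zamir \& Zwick \cite{hktzz} and Chen \& Chen \cite{chen} bound the number of edges that join different components of the sample.

We show that the bottom of the spectrum is far more stable than these bounds suggest. Up to logarithms, its additive error is the \emph{probability of a single edge}.

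\subsection{Arbitrary Graphs.} Let $V$ be a set of $n$ vertices and write $L=\log n$. Let $p:V\times V\to[0,1]$ be symmetric with zero diagonal and largest entry $\pmax$. We put
$$ d(x)=\sum_y p(x,y),\qquad P(x,y)=\frac{p(x,y)}{d(x)},\qquad \langle f,g\rangle=\sum_x d(x)f(x)g(x),$$
$$\cE(f)=\sum_{\{x,y\}}p(x,y)(f(x)-f(y))^2=\langle f,(I-P)f\rangle .$$
Let $0=\mu_1\le\mu_2\le\dots$ be the eigenvalues of $I-P$, with orthonormal eigenvectors $\phi_1,\phi_2,\dots$.

The random graph $H$ contains each pair $\{x,y\}$ independently with probability $p(x,y)$. At bounded degree it has many tiny components, which have to be discarded. Let $\cC$ be the union of the components with more than $L^2$ vertices, and put
$$\cE_H(f)=\sum_{\{x,y\}\in H}(f(x)-f(y))^2,\qquad N(f)=\sum_{x\in\cC}\deg_H(x)f(x)^2 .$$
The \emph{eigenvalues} $\nu_1\le\nu_2\le\dots$ and \emph{eigenvectors of $H$} are those of $\cE_H$ relative to $N$, on functions on $\cC$. Thus the $\nu_j$ are the eigenvalues of the normalized Laplacian of $H[\cC]$. We set $\nu_j=\infty$ for $j>|\cC|$.

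Fix $\lambda>1$ and let $q\in(0,1)$ solve $q=e^{\lambda(q-1)}$. For an absolute constant $A$, we assume only that
\begin{equation}\label{ass}
d(x)\ge\lambda\quad\text{for all }x,\qquad \pmax\le L^{-3A}.
\end{equation}
The additive error will be any number $\delta\in(0,4\pmax L^A]$ such that
\begin{equation}\label{res}
|Pf(x)-Pf(y)|^2\le L^{-A}\big(\cE(f)+\delta\|f\|^2\big)\qquad\text{for all }f,\text{ whenever }p(x,y)>0 .
\end{equation}
Since $|Pf(x)|^2\le\pmax\|f\|^2$, \textbf{the choice $\delta=4\pmax L^A$ is always allowed}. Some graphs allow a much smaller one.

\begin{thm}[Small eigenvalues survive.]\label{t1}
There is an absolute constant $A$, and for every $\lambda>1$ there is $\kappa=\kappa(\lambda)>0$, with $\kappa=1-O(1/\lambda)$ as $\lambda\to\infty$, such that the following holds. Let $\varepsilon>0$ and $n\ge n_0(\lambda,\varepsilon)$, and assume \eqref{ass} and \eqref{res}. Then, with probability at least $1-1/n$:
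\begin{enumerate}
\item[(a)] for every $j$ with $\min(\mu_j,\nu_j)\le L^{-A}$,
$$(\kappa-\varepsilon)\mu_j-\varepsilon\delta\;\le\;\nu_j\;\le\;\Big(\frac1{1-q^2}+\varepsilon\Big)\mu_j+\varepsilon\delta;$$
\item[(b)] if $\mu_j\le L^{-A}$ and $\mu_{j+1}>0$, then for every $f$ in the span of the first $j$ eigenvectors of $H$ there is $g\in\operatorname{span}(\phi_1,\dots,\phi_j)$ with
$$N(f-g)\le\Big(C_\lambda\frac{\mu_j+\delta}{\mu_{j+1}}+\varepsilon\Big)N(f).$$
\end{enumerate}
\end{thm}

\begin{enumerate}
\item The expected degrees may be as close to the critical value 1 as we like. They may also be unbounded and wildly uneven, as happens for nearest neighbor graphs in high dimensions.
\item There is no restriction on $j$ other than the size of the eigenvalue, so polynomially many eigenvalues may be covered at once. Part (a) also rules out spurious small eigenvalues of $H$.
\item The additive error and the upper cutoff are both necessary, up to the power of the logarithm (see \S\ref{sharp}). The constant $A$ given by the proof is large, and we have not tried to optimize it.
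\end{enumerate}

\subsection{Regular Graphs.} One might hope that the constant factor is an artifact of the proof. It is not, and when all expected degrees are equal it can be computed.
\begin{quote}
Suppose that we keep each edge of a $K$-regular graph with probability $\lambda/K$. By how much does diffusion slow down, and how does this depend on the graph?
\end{quote}

\begin{thm}[The factor is universal.]\label{t2}
In the setting of Theorem \ref{t1}, suppose that $d(x)=\lambda$ for all $x$, and let
$$s=1-\frac{2}{\lambda(1+q)} .$$
Then, with probability at least $1-1/n$:
\begin{enumerate}
\item[(a)] $|\nu_j-s\mu_j|\le\varepsilon(\mu_j+\delta)$ for every $j$ with $\min(\mu_j,\nu_j)\le L^{-A}$;
\item[(b)] for every eigenvector $\phi$ of $I-P$ with eigenvalue $\mu\in[\delta,L^{-A}]$ there is a combination $f$ of eigenvectors of $H$ with eigenvalues in $[(s-\varepsilon)\mu,(s+\varepsilon)\mu]$ such that $N(\phi-f)\le\varepsilon N(\phi)$.
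\end{enumerate}
\end{thm}

The number $\bar d=\lambda(1+q)$ is the limiting mean degree of the giant component of $G(n,\lambda/n)$. The number $s=1-2/\bar d$ is the speed of simple random walk on an infinite Galton--Watson tree with Poisson($\lambda$) offspring, computed by Lyons, Pemantle \& Peres \cite{lpp}. As $\lambda\downarrow1$ we have $s\sim(\lambda-1)^2/3$.

\subsection{The Big Picture.} Locally, $H$ looks like a tree. A random walk on a tree retraces many of its steps, and only the steps that are never retraced move it through the data. In the regular case these steps form a walk with transition matrix $P$, and they make up a fraction $s$ of all steps. This explains the constant.

The difficulty is that the picture is valid only for short times and for typical starting points. Eigenvalues involve long times and worst-case functions. Homogenization theory usually bridges this gap with a decomposition into boxes, and an arbitrary graph has none. We use two substitutes.

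The first is a coarse Poincar\'e inequality: every function of small energy on $H$ is close to a function in a fixed subspace of smooth functions. We prove it by sprinkling, in the spirit of Ajtai, Koml\'os \& Szemer\'edi \cite{aks}, with matrix concentration in place of a union bound over cuts. The second is the addition of a small mass term to the energy, a device from homogenization \cite{kv}. On smooth functions the regularized energy concentrates as an operator, and its mean can be computed on the tree.

\section{Applications}

\subsection{Implications for Spectral Clustering.} Take $n$ points in a metric space, break ties arbitrarily, and let $W$ be the $0/1$ matrix of the relation ``$y$ is one of the $K$ nearest neighbors of $x$''. As in \cite[Theorem 2]{lmks}, let each point connect to each of these neighbors independently with probability $k/K$. The resulting graph $H$ has at most $kn$ edges in expectation.

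\begin{corollary}\label{c1}
Let $k\ge\lambda>1$, $K\ge 2kL^{3A}$ and $n\ge n_0(\lambda,\varepsilon)$, and let $\mu_j'$ be the eigenvalues of the normalized Laplacian of $W+W^T$. With probability at least $1-1/n$, every $j$ with $\min(\mu'_j,\nu_j)\le L^{-A}/2$ satisfies
$$(\kappa-\varepsilon)\mu_j'-\frac{kL^A}{K}\le\nu_j\le\Big(\frac1{1-q^2}+\varepsilon\Big)\mu'_j+\frac{kL^A}{K}.$$
\end{corollary}

\begin{proof}
Here $d(x)\ge k$ and $\pmax\le2k/K$. The matrices $p$ and $(k/K)(W+W^T)$ agree entrywise up to a factor $1+O(k/K)$. By the min-max principle, so do $\mu_j$ and $\mu_j'$. Now apply Theorem \ref{t1} with $\delta=4\pmax L^A$ and a smaller $\varepsilon$.
\end{proof}

If $k\to\infty$, however slowly, then both constants tend to 1. Suppose now that the data has $j$ clusters, in the sense that $\mu_j\le L^{-A}$ and $\mu_j+kL^A/K\ll\mu_{j+1}$. Then Theorem \ref{t1}(b) shows that a bounded $k$ already recovers, on $\cC$, the eigenspace that spectral clustering uses.

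\subsection{Cubes and Spread-out Percolation.} When the graph has no local bottlenecks, the additive error can be dropped.

\begin{corollary}\label{c2}
Fix a dimension $D$ and $\lambda>1$. In each of the following cases, with probability tending to 1, the set $\cC$ is a single component and the stated estimate holds uniformly over all $j\ge2$ with $\mu_j\le L^{-A}$.
\begin{enumerate}
\item[(i)] The points in Corollary \ref{c1} are independent and uniform in $[0,1]^D$. Then
$$\kappa-o(1)\le\nu_j/\mu_j\le(1-q^2)^{-1}+o(1).$$
\item[(ii)] $V$ is a discrete $D$-dimensional torus, each vertex is adjacent to the $K\ge\lambda L^{3A}$ other vertices of a box centered at it, and edges are kept with probability $\lambda/K$. Then $\nu_j/\mu_j=s+o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (ii) the box is a cube of side about $K^{1/D}$. In both cases, divide space into cubical cells whose side is a small constant times the connection range. Each cell contains $\asymp K$ vertices, and $p\gtrsim1/K$ between distinct vertices in equal or adjacent cells. In case (i) this holds with probability tending to 1, by Chernoff's bound.

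If $p(x,y)>0$, then $P(x,\cdot)$ and $P(y,\cdot)$ are supported in a connected union $R$ of boundedly many cells. Let $f_R$ be the mean of $f$ on $R$. Comparing $f$ on adjacent cells gives $\sum_{z\in R}(f(z)-f_R)^2\lesssim\cE(f)$. Since $P\le2/K$, we obtain $|Pf(x)-Pf(y)|^2\lesssim\cE(f)/K$. Thus \eqref{res} holds for every $\delta>0$, and we may take $\delta\le\mu_2$. The theorems now give the estimates and also $\nu_2>0$, which means that $H[\cC]$ is connected.
\end{proof}

For spread-out percolation, the threshold and the density of the giant component are known to approach those of the branching process \cite{bjr,pen}. Case (ii) adds the diffusion constant. The corresponding conductivity factor is
$$\lambda(1-q^2)s=(1-q)\big(\lambda(1+q)-2\big)\sim\tfrac43(\lambda-1)^3\qquad(\lambda\downarrow1),$$
which shows the mean-field exponent 3 predicted by de Gennes \cite{dg}. The range tends to infinity first, and we make no claim about critical exponents at a fixed range.

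\section{Proof of Theorem \ref{t1}}

\subsection{Notation and Outline.} Constants $c,C>0$ and all $o(1)$ terms depend only on $\lambda$. An event holds \emph{with high probability} (whp) if it fails with probability $O(n^{-3})$. We write $\deg=\deg_H$ and
$$\eta=L^{-A},\qquad \cE_\delta(f)=\cE(f)+\delta\|f\|^2,\qquad \cH(f)=\cE_H(f)+\delta N(f).$$
We write $\|f\|_U^2=\sum_{x\in U}d(x)f(x)^2$ and $p(x,U)=\sum_{y\in U}p(x,y)$. Quadratic forms and their bilinear forms share a symbol.

We will introduce parameters $h,M,1/m,\ell$, each of the order of a fixed power of $L$ that does not depend on $A$ or $\lambda$. The constant $A$ is chosen last, so that $\eta$ times any product of these parameters that occurs below is $o(1)$. Note that $\pmax,\delta\le\eta$.

Let $\cS$ be the span of the $\phi_j$ with $\mu_j\le1/2$. Every $g\in\cS$ is of the form $Pf$ with $\cE_\delta(f)\le4\cE_\delta(g)$. Hence \eqref{res} gives
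\begin{equation}\label{lev}
|g(x)-g(y)|^2\le4\eta\,\cE_\delta(g)\qquad\text{for }g\in\cS\text{ and }p(x,y)>0 .
\end{equation}

Put $h=\lceil L^7\rceil$. We call $x$ a \emph{hub} if $d(x)\ge h$. A vertex is \emph{live} in a graph if its component contains a hub or has at least $h$ vertices. By Chernoff's bound, whp all vertices satisfy
\begin{equation}\label{deg}
\deg(x)\le L^2d(x),\qquad \deg(x)\le2h\ \text{ if }d(x)<h,\qquad \deg(x)=(1+o(1))d(x)\ \text{ if }d(x)\ge L^2 .
\end{equation}
In particular, $L^{-2}\|f\|_\cC^2\le N(f)\le L^2\|f\|^2_\cC$. The proof has three parts.
\begin{enumerate}
\item Approximate functions of small energy on $H$ by elements of $\cS$ (\S\S\ref{ssamp}--\ref{spoin}).
\item Show that on $\cS$ a regularized energy is close to its analogue on a tree (\S\S\ref{sconc}--\ref{stree}).
\item Bound the energy on the tree and apply the min-max principle (\S\S\ref{slow}--\ref{sfin}).
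\end{enumerate}

\subsection{A Sampling Lemma.}\label{ssamp}
We use the matrix Chernoff bound \cite[Theorem 1.1]{tropp} in the following form. Suppose that independent positive semidefinite matrices of size at most $n$ have norms at most $\rho$, and that their means add up to $I$. Then their sum lies between $I/2$ and $2I$, except with probability $2ne^{-c/\rho}$.

\begin{lemma}\label{samp}
Let $Q$ be a positive definite form on a space of dimension at most $n$. Let $Z_i$ be finitely many independent nonnegative forms with $Z_i\le\xi Q$. Then whp
$$\tfrac12\sum\E Z_i-\xi L^2Q\le\sum Z_i\le2\sum\E Z_i+\xi L^2Q .$$
\end{lemma}
\begin{proof}
Append $\lfloor L^2\rfloor$ deterministic terms $\xi Q$ to the sum, and let $Q'$ be the mean of the enlarged sum. Every term is at most $Q'/\lfloor L^2\rfloor$. Apply the Chernoff bound in a $Q'$-orthonormal basis.
\end{proof}

Together with \eqref{lev}, the lemma shows that whp
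\begin{equation}\label{upS}
\cE_H(g)\le3\cE_\delta(g)\qquad\text{for all }g\in\cS .
\end{equation}

\subsection{The Tree and Local Averages.}
Let $T_x$ be the following random tree with labels in $V$. The root $o$ has label $x$. A node with label $z$ has, independently for each $y$, a Poisson$(p(z,y))$ number of children with label $y$. Functions on $V$ are evaluated at nodes through their labels. Each $T_x$ contains a Poisson($\lambda$) Galton--Watson tree, so it is finite with probability at most $q$.

Let $T_{xy}$ consist of independent copies of $T_x$ and $T_y$ whose roots $o_x,o_y$ are joined by an edge. Mecke's formula for Poisson processes gives
\begin{equation}\label{mecke}
\E\sum_{v\sim o}F(T_x,o,v)=\sum_yp(x,y)\,\E F(T_{xy},o_x,o_y).
\end{equation}
Since $p$ is symmetric, the tree with a uniformly random root label is unimodular \cite[Proposition 2.2]{al}. This means that $\sum_x\E\sum_{v\in T_x}F(T_x,o,v)$ is unchanged when $o$ and $v$ are exchanged in $F$. We refer to this as \emph{mass transport}.

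\begin{lemma}\label{avg}
Fix $\alpha\in(1/\lambda,1]$, and let $U$ be the set of live vertices of the random graph with edge probabilities $\alpha p$. Whp, $p(x,U)\ge c_\alpha d(x)$ for all $x$. If $\alpha=1$, then whp the function $w=1_U\deg/d$ satisfies
$$1-q^2-o(1)\le Pw(x)\le1+o(1)\qquad\text{for all }x .$$
If in addition $d\equiv\lambda$, then $Pw=1-q^2+o(1)$ uniformly.
\end{lemma}

\begin{proof}
We first treat $w$. Put $\bar w=1$ at hubs and $\bar w=\min(w,L^2)$ elsewhere. By \eqref{deg}, whp $w=\bar w+o(1)$.

Fix $x$ and draw $y_1,\dots,y_r$ independently from $P(x,\cdot)$, where $r=\lceil L^6\rceil$. Determine the values $\bar w(y_i)$ one after another by breadth-first search. Each search reveals all edges at one non-hub at a time. It stops when it finds a hub, finds $h$ vertices, or exhausts the component. We abandon a search that would find more than $3h$ vertices; by \eqref{deg}, whp this never happens.

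Given the earlier searches, the $i$-th search can be coupled with the same search in $T_{y_i}$, with failure probability $O(h^2r\pmax)$. Indeed, at most $3hr$ vertices are ever found, and a search opens at most $h$ vertices. Hence the probability of meeting a vertex that was already found is $O(h^2r\pmax)$. Replacing Bernoulli by Poisson variables costs $O(h\pmax)$ per opened vertex.

It follows that the conditional mean of $\bar w(y_i)$ is $b(x)+o(1)$, where $b(x)$ is the $P(x,\cdot)$-average of the corresponding mean on the tree. By Azuma's inequality, the average of the values found is $b(x)+o(1)$, except with probability $e^{-cL^{3/2}}$. On the other hand, given the graph, the average of the $\bar w(y_i)$ is $P\bar w(x)+o(1)$ with probability at least $1/2$, by Chebyshev's inequality. Hence whp $P\bar w(x)=b(x)+o(1)$ for all $x$.

On $T_y$ we have $\E\deg(o)=d(y)$. By \eqref{mecke}, $\E[\deg(o);\,T_y\text{ finite}]\le q^2d(y)$, with equality if $d\equiv\lambda$. The root of an infinite tree is live, and the truncation at $L^2$ costs $o(1)$. Thus $1-q^2-o(1)\le b\le1$. If $d\equiv\lambda$, then there are no hubs and $\mathbb P(h\le|T_y|<\infty)=o(1)$, so $b=1-q^2+o(1)$.

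The first claim follows by the same argument with $1_U$ in place of $\bar w$. In that case the tree contains a Poisson$(\alpha\lambda)$ Galton--Watson tree, which is supercritical.
\end{proof}

\subsection{A Coarse Poincar\'e Inequality.}\label{spoin}

\begin{lemma}\label{poin}
There is an absolute constant $a$ such that, with $M=L^a$, the following holds whp. The set $\cC$ is the set of live vertices of $H$. With every function $f$ on $\cC$ one can associate, linearly, a function $Sf\in\cS$ and an extension $\tilde f$ of $f$ to $V$ that is constant on each component outside $\cC$, in such a way that
$$\cE_\delta(Sf)+\|\tilde f-Sf\|^2\le M\,\cH(f).$$
\end{lemma}

We need two elementary facts. First, let $t\le h$. A connected graph with at least $t$ vertices and degrees at most $2h$ can be cut into connected pieces with between $t$ and $3h^2$ vertices. To see this, repeatedly remove from a rooted spanning tree a minimal descendant subtree with at least $t$ vertices, and merge the final remainder into an adjacent piece.

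Second, let $R$ be a connected set of at most $3h^2$ non-hubs, and let $y$ lie in $R$ or be adjacent to it. The Cauchy--Schwarz inequality along paths gives
\begin{equation}\label{path}
\sum_{x\in R}d(x)(f(x)-f(y))^2\le9h^5\sum_{\{z,z'\}}(f(z)-f(z'))^2,
\end{equation}
where the last sum runs over the edges of a spanning tree of $R\cup\{y\}$.

\begin{proof}[Proof of Lemma \ref{poin}]
Fix $\beta>0$ with $(1-3\beta)\lambda>1$. Write $H$ as a union of independent graphs $H_1,\dots,H_5$. The graph $H_1$ has edge probabilities $(1-3\beta)p$, each of $H_2,H_3,H_4$ has edge probabilities $\beta p$, and $H_5$ makes up the difference. Let $U$ be the set of live vertices of $H_1$. We condition on $H_1$. We may assume that $H_1$ obeys the upper bounds in \eqref{deg} and, by Lemma \ref{avg}, that $p(x,U)\ge cd(x)$ for all $x$.

\medskip
\textbf{Step 1: blocks.} Delete the hubs from $H_1$. Cut each remaining component with at least $h$ vertices into pieces with between $h$ and $3h^2$ vertices. Each piece is a \emph{block}, with an arbitrary root. Each hub is also the root of a block. Every smaller component that is adjacent to a hub joins the block of one such hub.

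The blocks partition $U$. Each block $B$ satisfies $\sum_{x\in B}d(x)\ge h$, and its vertices lie within distance $3h^2$ of its root in $H_1$. Let $\bar f$ be the function on $U$ that is equal, on each block, to the value of $f$ at the root. By \eqref{path},
\begin{equation}\label{blk}
\|f-\bar f\|_U^2\le9h^5\,\cE_H(f).
\end{equation}

\textbf{Step 2: a form on block-constant functions.} For $x\in U$ let $\pi_x$ be the unit mass at $x$. For $x\notin U$ let $\pi_x(y)=1_U(y)p(x,y)/p(x,U)$. For a function $F$ on $U$ that is constant on blocks, define $u(x)=\sum_y\pi_x(y)F(y)$ and
$$Q_0(F)=\sum_{x,x'}p(x,x')\sum_{y,y'}\pi_x(y)\pi_{x'}(y')(F(y)-F(y'))^2,\qquad Q(F)=Q_0(F)+\delta\|F\|_U^2 .$$
Then $u=F$ on $U$. Jensen's inequality gives $\cE(u)\le Q_0(F)$ and, since $p(x,U)\ge cd(x)$, also $\|u\|^2\le C\|F\|_U^2$. Thus $\cE_\delta(u)\le CQ(F)$.

We have $\|u-Pu\|^2\le2\cE(u)$. Hence the value of $F$ on a block differs from the $d$-weighted mean of $Pu$ over that block by at most $(2\cE(u)/h)^{1/2}$. By \eqref{res}, $Pu$ changes by at most $(\eta\cE_\delta(u))^{1/2}$ across any pair with $p>0$. Therefore, if $y,y'\in U$ are joined by a path of at most three such pairs, then
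\begin{equation}\label{lev2}
(F(y)-F(y'))^2\le C(h^{-1}+h^4\eta)\,Q(F)\le Ch^{-1}Q(F).
\end{equation}

\textbf{Step 3: three rounds of sprinkling.} For $x\notin U$ and $i=2,3$ define
$$\pi^i_x(y)=\frac{1_U(y)\,1_{\{x,y\}\in H_i}}{\beta\,p(x,U)},$$
and put $\pi_x^i=\pi_x$ for $x\in U$. Then $\E\pi^i_x=\pi_x$. By \eqref{deg}, whp all these measures have total mass at most $CL^2$.

Starting from $Q_0$, we make three replacements in turn:
$$\pi_x\to\pi^2_x,\qquad \pi_{x'}\to\pi^3_{x'},\qquad p(x,x')\to\beta^{-1}1_{\{x,x'\}\in H_4}.$$
Call the final form $Q_3$. Given the earlier rounds, each new form has the previous one as its mean. It is the sum of a deterministic nonnegative form and of independent nonnegative terms, one for each possible edge of the current graph. By \eqref{lev2} and $p(x,U)\ge cd(x)$, these terms are at most $CQ/h$, $CL^2Q/h$ and $CL^4Q/h$ in the three rounds, respectively. Three applications of Lemma \ref{samp} give, whp,
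$$Q_3\ge\tfrac18Q_0-CL^6h^{-1}Q,\qquad\text{and hence}\qquad Q(F)\le CQ_3(F)+C\delta\|F\|_U^2 .$$

Every term of $Q_3$ comes from a walk $y,x,x',y'$ in $H$, whose first and last steps may be trivial. Take $F=\bar f$, and split $\bar f(y)-\bar f(y')$ into the three increments of $f$ along this walk and the values of $f-\bar f$ at $y$ and $y'$. We have $\deg\le L^2d$, and $\pi_x^i(y)\le C/d(x)$ for $x\notin U$. So each edge of $H$ receives total weight at most $CL^4$, and each $y\in U$ receives total weight at most $CL^6d(y)$. Thus $Q_3(\bar f)\le CL^6(\cE_H(f)+\|f-\bar f\|_U^2)$. By \eqref{blk},
\begin{equation}\label{Qb}
Q(\bar f)\le h^6\big(\cE_H(f)+\delta\|f\|_U^2\big).
\end{equation}

\textbf{Step 4: the vertices outside $U$.} Condition only on $H_1$ and on the edges of $H$ inside $V\setminus U$. This set contains no hubs. Cut each component of $H[V\setminus U]$ with at least $t=\lceil L^{3/2}\rceil$ vertices into pieces with between $t$ and $3h^2$ vertices. A given piece has no $H_2$-edge to $U$ with probability at most $e^{-ct}$. Hence whp every piece has such an edge.

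Consequently, a component of $H$ that misses $U$ has fewer than $t$ vertices and no hub. A component that meets $U$ is live, and by \eqref{deg} it has at least $h/2$ vertices. So $\cC$ is both the union of the components that meet $U$ and the set of live vertices of $H$.

Moreover, $\cC\setminus U$ is partitioned into connected sets of at most $3h^2$ non-hubs, each adjacent to some $y\in U$. A given $y$ serves at most $L^2d(y)$ of these sets. By \eqref{path}, every function $\varphi$ satisfies
\begin{equation}\label{ext}
\|\varphi\|_\cC^2\le Ch^5\big(\cE_H(\varphi)+\|\varphi\|_U^2\big).
\end{equation}

\textbf{Step 5: conclusion.} Let $u$ be built from $F=\bar f$, and let $g=Sf$ be the orthogonal projection of $u$ onto $\cS$. Then $\cE_\delta(g)\le\cE_\delta(u)$ and $\|u-g\|^2\le2\cE(u)$. By \eqref{upS}, \eqref{blk} and \eqref{Qb}, each of $\cE_\delta(g)$, $\cE_H(g)$ and $\|f-g\|_U^2$ is at most $h^7\cH(f)$. Apply \eqref{ext} to $f-g$. On each component outside $\cC$, let $\tilde f$ be the value of $g$ at one fixed vertex, and apply \eqref{path} to $g$. The lemma follows with $M=L^{100}$.
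\end{proof}

We record a consequence. By Lemma \ref{poin}, $N(g,g')=\langle wg,g'\rangle$, with $w$ as in Lemma \ref{avg}. Also $\langle(Pw)g,g'\rangle=\sum_{x,y}p(x,y)w(y)g(x)g'(x)$. Since $w\le L^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{mass}
|N(g,g')-\langle(Pw)g,g'\rangle|\le2L^2\big(\cE(g)^{1/2}\|g'\|+\cE(g')^{1/2}\|g\|\big).
\end{equation}
Call $g$ \emph{flat} if $\cE(g)\le L^{-5}\|g\|^2$. By Lemma \ref{avg}, flat functions satisfy
\begin{equation}\label{flat}
(1-q^2-o(1))\|g\|^2\le N(g)\le(1+o(1))\|g\|^2 .
\end{equation}

\subsection{The Regularized Energy.}\label{sconc}
Put $m=1/(LM)$ and define the quadratic form
$$a_H(g)=\min_f\big\{\cE_H(f)+m\|f-g\|^2\big\}.$$
The minimizer $f_g$ depends linearly on $g$. It is characterized by
\begin{equation}\label{EL}
\cE_H(f_g,\varphi)=m\langle g-f_g,\varphi\rangle\qquad\text{for all }\varphi ,
\end{equation}
and $a_H(g,g')=m\langle g-f_g,g'\rangle$.

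Put $r(v)=\deg(v)+md(v)$. The \emph{killed walk} stops at $v$ with probability $md(v)/r(v)$, and it moves to each neighbor with probability $1/r(v)$. Denote its path by $(v_0,\dots,v_t)$. Then $f_g(x)=\E_xg(v_t)$, and reversibility gives
\begin{equation}\label{walk}
a_H(g)=\frac m2\sum_xd(x)\,\E_x(g(v_0)-g(v_t))^2 .
\end{equation}

We use the matrix Efron--Stein inequality of Paulin, Mackey \& Tropp \cite[Theorem 4.2]{pmt}. Let $X$ be a bounded symmetric matrix that depends on finitely many independent variables, and let $X^{(e)}$ be obtained by resampling variable $e$. Put $\mathbf V=\frac12\sum_e\E[(X-X^{(e)})^2\mid\text{the original variables}]$. Then for every integer $i\ge1$,
$$\big(\E\operatorname{tr}(X-\E X)^{2i}\big)^{1/2i}\le\sqrt{4i-2}\,\big(\E\operatorname{tr}\mathbf V^i\big)^{1/2i}.$$

\begin{lemma}\label{conc}
Whp, $|a_H(g)-\E a_H(g)|\le\frac m2\cE_\delta(g)$ for all $g\in\cS$.
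\end{lemma}

\begin{proof}
Let $X$ be the matrix of $a_H$ in an $\cE_\delta$-orthonormal basis of $\cS$. Since $a_H\le\cE_H$, we have $0\le\E X\le I$. Let $\Gamma=\max(1,\max_x\deg(x)/d(x))$. Chernoff's bound gives $\mathbb P(\Gamma\ge z)\le ne^{-z}$ for $z\ge e^2$.

For a pair $e=\{x,y\}$ with $p(e)>0$, write $\nabla_ef=f(x)-f(y)$. Adding $e$ to a graph is a rank-one perturbation. It increases $a_H(g)$ by $(\nabla_ef_g)^2/(1+R)$ and divides $\nabla_ef_g$ by $1+R$, where
$$R=\sup_f\frac{(\nabla_ef)^2}{\cE_H(f)+m\|f\|^2}\le\frac2m$$
is computed before the edge is added. So, whether or not $e\in H$, switching its state changes $a_H$ by $\pm c_e(\nabla_ef_g)^2$. Here $0\le c_e\le3/m$ and $f_g$ is the minimizer for $H$.

The killed walk makes at most $\Gamma/m$ steps on average. By \eqref{lev}, it follows that $(\nabla_ef_g)^2\le C\Gamma^2m^{-2}\eta\,\cE_\delta(g)$. Resampling switches $e$ with probability at most $p(e)+1_{e\in H}$. Therefore $\mathbf V$ is bounded by the form
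$$C\Gamma^2\eta m^{-4}\big(\cE(f_g)+\cE_H(f_g)\big).$$
Now $\cE_H(f_g)\le a_H(g)$, and $\cE(f_g)\le2\cE(g)+4\|f_g-g\|^2\le2\cE(g)+4a_H(g)/m$. Thus
$$\|\mathbf V\|\le C\Gamma^2\eta m^{-5}(2+\|X-\E X\|).$$

Take $i=\lceil L\rceil$ and put $Y=(\E\|X-\E X\|^{2i})^{1/2i}$. We have $n^{1/2i}\le e$ and $(\E\Gamma^{4i})^{1/4i}\le CL$. The Efron--Stein and Cauchy--Schwarz inequalities give
$$Y\le CL^{3/2}\eta^{1/2}m^{-5/2}(2+Y)^{1/2}.$$
Hence $Y=o(m)$. By Markov's inequality, $\mathbb P(\|X-\E X\|>e^2Y)\le n^{-4}$.
\end{proof}

\subsection{Passing to the Tree.}\label{stree}
Define $a_T(g)$ by the right-hand side of \eqref{walk}, with the killed walk run from the root of $T_x$ and the expectation taken over both the tree and the walk.

\begin{lemma}\label{tree}
For all $g\in\cS$ we have $|\E a_H(g)-a_T(g)|\le\frac m2\cE_\delta(g)$.
\end{lemma}

\begin{proof}
Let $\omega_H$ and $\omega_T$ be the two measures on sequences of labels obtained by averaging the law of the killed walk over the graph and giving the starting point $x$ weight $d(x)$. The two forms are the integrals of $\frac m2(g(v_0)-g(v_t))^2$. Put
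$$\Sigma=\sum_{i=1}^t(g(v_i)-g(v_{i-1}))^2,\qquad \ell=\lceil L^4/m^2\rceil,$$
and call a walk \emph{short} if $t\le\ell$.

\medskip
\textbf{Step 1: long walks.} Let $z$ be a large integer. At a vertex with $\deg\le\sqrt z\,d$, the walk stops with probability at least $m/(m+\sqrt z)$. A given vertex of $H$, or a newly visited node of the tree, violates this degree bound with probability at most $e^{-c\sqrt z}$. In both models, therefore,
\begin{equation}\label{tail}
\mathbb P(t\ge z)\le(n+z+1)e^{-cm\sqrt z}.
\end{equation}
We have $m\sqrt\ell\ge L^2$ and $\sum_xd(x)\le n^2$. By \eqref{lev}, the walks that are not short contribute at most $\cE_\delta(g)/n$ to the integrals of $\Sigma$ and of $(g(v_0)-g(v_t))^2$.

\medskip
\textbf{Step 2: a common minorant.} Let $\omega^*$ be the part of $\omega_T$ that comes from short walks whose distinct visited nodes have distinct labels. We claim that $\omega_H\ge(1-\xi)\omega^*$, where $\xi=C\ell^2\pmax$.

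Let $\gamma$ be the label sequence of such a walk. The pairs that it traverses form a tree $\tau$ on a subset of $V$. Let $n_z$ be the number of visits to $z$, and put $c_z=\deg_\tau(z)+md(z)$. Repeated use of Mecke's formula gives
$$\omega^*(\gamma)=m\,d(v_0)d(v_t)\prod_{e\in\tau}p(e)\cdot\E\prod_{z\in\tau}(c_z+Z_z)^{-n_z},$$
where the $Z_z$ are independent Poisson$(d(z))$ variables. The same formula gives $\omega_H(\gamma)$ if $Z_z$ is replaced by the number $Z_z'$ of edges of $H$ at $z$ that are not in $\tau$.

With probability at least $1-(\ell+1)^2\pmax$, no further edge of $H$ joins two vertices of $\tau$. Given this event, the $Z'_z$ are independent. Since $-\log(1-p)\le p+p^2$, each $Z_z'$ is stochastically dominated by $Z_z+Z''_z$, where $Z_z''$ is an independent Poisson variable of mean $d(z)\pmax$. Jensen's inequality and $c_z\ge md(z)$ give
$$\E(c_z+Z_z+Z_z'')^{-n_z}\ge(1+\pmax/m)^{-n_z}\,\E(c_z+Z_z)^{-n_z}.$$
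As $\sum_z n_z\le\ell+1$ and $1/m\le\ell$, the claim follows.

\medskip
\textbf{Step 3: the remainder.} In a fixed graph, a path has weight $m\,d(v_0)d(v_t)\prod_{i=0}^tr(v_i)^{-1}$. Cut the path at one of its steps $(x,y)$. Its weight is then $1/m$ times the probability of two independent killed walks: the reversed first part, started at $x$, and the second part, started at $y$. We sum over all paths and all steps. On the tree we use mass transport and \eqref{mecke} to move the root to the chosen step. This gives
$$\int\Sigma\,d\omega_H=\int\Sigma\,d\omega_T=\frac1m\sum_{x,y}p(x,y)(g(x)-g(y))^2=\frac2m\cE(g).$$

On the tree, the two walks run in $T_{xy}$. Given the past, the label of a newly visited node has law $P(z,\cdot)\le\pmax$, where $z$ is the label of its parent. So the two walks visit two nodes with equal labels in their first $\ell$ steps with probability at most $\xi$, after enlarging $C$. Together with Step 1, this yields
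$$\int\Sigma\,d\omega^*\ge(1-\xi)\frac2m\cE(g)-\frac{\cE_\delta(g)}n .$$

Hence the positive measures $\omega_H-(1-\xi)\omega^*$ and $\omega_T-(1-\xi)\omega^*$ both give $\Sigma$ an integral of at most $(4\xi/m+1/n)\cE_\delta(g)$. For short walks, $(g(v_0)-g(v_t))^2\le\ell\Sigma$. Therefore
$$|\E a_H(g)-a_T(g)|\le C\ell(\xi+1/n)\,\cE_\delta(g)=o(m)\,\cE_\delta(g).\qedhere$$
\end{proof}

Lemmas \ref{conc} and \ref{tree}, together with $\E a_H\le\cE$, show that whp
\begin{equation}\label{main}
|a_H-a_T|\le m\,\cE_\delta\qquad\text{and}\qquad a_H\le\cE+m\,\cE_\delta\qquad\text{on }\cS .
\end{equation}

\subsection{A Lower Bound on the Tree.}\label{slow}
Let $\mathsf C$ be the effective conductance from the root to infinity of a Poisson($\lambda$) Galton--Watson tree with unit conductances. We define
$$\kappa=\Big(\E\Big[\Big(\frac{\mathsf C}{1+\mathsf C}\Big)^2\Big]\Big)^2 .$$
A supercritical Galton--Watson tree is almost surely transient on survival \cite{lyons}, so $\kappa>0$.

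For large $\lambda$, the tree contains a full binary tree at its root with probability at least $1/2$, and in that case $\mathsf C\ge1$. The recursion $\mathsf C=\sum_i\mathsf C_i/(1+\mathsf C_i)$ over the children then shows that $2\mathsf C$ dominates a Poisson$(\lambda/2)$ variable. Hence $\kappa=1-O(1/\lambda)$.

\begin{lemma}\label{low}
For every $g$ we have $a_T(g)\ge\sum_j\psi_0(\mu_j)\langle g,\phi_j\rangle^2$, where $\psi_0(\mu)=\kappa\,\dfrac{m\mu}{m+\mu}$.
\end{lemma}

\begin{proof}
On any of our trees, let $f(v)=\E_vg(v_t)$. The killed walk stops almost surely, by \eqref{tail}. So $f$ is the unique bounded solution of
$$\sum_{v'\sim v}(f(v)-f(v'))=md(v)(g(v)-f(v)).$$
Let $f_x$ be its value at the root of $T_x$. Mass transport gives $a_T(g)=m\sum_xd(x)g(x)\,\E(g(x)-f_x)$. Write $g(x)=(g(x)-f_x)+f_x$, insert the equation for $f$, and use \eqref{mecke}. We obtain
$$a_T(g)=m\sum_xd(x)\,\E(g(x)-f_x)^2+\sum_{\{x,y\}}p(x,y)\,\E J_{xy}^2,$$
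where $J_{xy}=f(o_x)-f(o_y)$ is computed in $T_{xy}$.

Let $G_x$ be the Green function at the root of $T_x$ for the network with unit edges and conductance $md(v)$ from each node $v$ to the ground. Joining the two roots sends a current $J_{xy}$ out of one tree and into the other. Thus $J_{xy}=f_x-f_y-J_{xy}(G_x+G_y)$, and so
$$J_{xy}^2=\frac{(f_x-f_y)^2}{(1+G_x+G_y)^2}\ge\zeta_x\zeta_y(f_x-f_y)^2,\qquad\text{where }\zeta_x=(1+G_x)^{-2}\le1 .$$
By Rayleigh monotonicity, $G_x$ is stochastically at most $1/\mathsf C$. Hence $\E\zeta_x\ge\sqrt\kappa$.

Put $u(x)=\E[\zeta_xf_x]/\E\zeta_x$. The two halves of $T_{xy}$ are independent, so Jensen's inequality gives $\E J_{xy}^2\ge\kappa(u(x)-u(y))^2$. It also gives $\E(g(x)-f_x)^2\ge\sqrt\kappa\,(g(x)-u(x))^2$. Therefore $a_T(g)\ge\kappa(\cE(u)+m\|u-g\|^2)$. Minimizing over $u$ in the basis $\phi_j$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{t1}.}\label{sfin}
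We work on the intersection of the events above, and we put $\theta=L\eta$.

\medskip
\textbf{Step 1: the upper bound.} Suppose that $\mu_j\le\theta$, and let $g\in\operatorname{span}(\phi_1,\dots,\phi_j)$. Then $g$ is flat. By \eqref{main}, $m\|f_g-g\|^2\le a_H(g)\le3\theta\|g\|^2$. Hence
\begin{equation}\label{near1}
N(f_g-g)=o(1)\|g\|^2 .
\end{equation}
By \eqref{flat}, $N(f_g)\ge(1-q^2-o(1))\|g\|^2$. In particular, the restrictions of the $f_g$ to $\cC$ form a space of dimension $j$. Moreover, $\cE_H(f_g)\le a_H(g)\le(\mu_j+m(\mu_j+\delta))\|g\|^2$. The min-max principle gives
$$\nu_j\le\frac{\mu_j}{1-q^2}+o(\mu_j+\delta).$$

\textbf{Step 2: the lower bound.} Suppose that $\nu_j\le\theta$. Let $f$ lie in the span of the first $j$ eigenvectors of $H$, and put $g=Sf$. Then $\cH(f)\le2\theta N(f)$, and Lemma \ref{poin} gives
\begin{equation}\label{near2}
N(f-g)\le2L^2M\theta\,N(f)=o(1)N(f),\qquad \cE(g)\le2M\theta\,N(f).
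\end{equation}
It follows that $N(g)=(1+o(1))N(f)$. Since $N(g)\le L^2\|g\|^2$, the function $g$ is flat, and so $N(f)\le(1+o(1))\|g\|^2$.

Now use $\tilde f$ as a competitor in the definition of $a_H(g)$. By \eqref{main}, Lemma \ref{poin} and $mM=1/L$,
\begin{equation}\label{key}
a_T(g)\le\cE_H(f)+m\|\tilde f-g\|^2+m\,\cE_\delta(g)\le\Big(\nu_j+\frac{\nu_j+\delta}{L}\Big)N(f).
\end{equation}
Choose $f\ne0$ such that $g$ is orthogonal to $\phi_1,\dots,\phi_{j-1}$. Since $\psi_0$ is increasing, Lemma \ref{low} gives $\psi_0(\mu_j)\le\nu_j+o(\nu_j+\delta)$. We have $\psi_0(\mu)=(\kappa+o(1))\mu$ for $\mu\le L\theta$. This first forces $\mu_j\le L\theta$, and then
$$\kappa\mu_j\le\nu_j+o(\nu_j+\delta).$$

If one of $\mu_j,\nu_j$ is at most $\eta$, then one of the two steps shows that the other is at most $C\eta\le\theta$. So both steps apply, which proves (a).

\medskip
\textbf{Step 3: eigenvectors.} Let $f$ be as in (b) and put $g=Sf$. Let $g'$ be the projection of $g$ onto $\operatorname{span}(\phi_1,\dots,\phi_j)$. By Lemma \ref{low}, \eqref{key} and (a),
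$$\|g-g'\|^2\le\frac{a_T(g)}{\psi_0(\mu_{j+1})}\le C(\mu_j+\delta)\Big(\frac1{\mu_{j+1}}+\frac1m\Big)N(f).$$
Here $(\mu_j+\delta)/m=o(1)$. Since $\cE(g-g')\le\cE(g)\le L^{-5}\|g\|^2$, estimate \eqref{mass} gives
$$N(g-g')\le2\|g-g'\|^2+o(1)N(f).$$
Together with \eqref{near2}, this proves (b). \qed

\section{Proof of Theorem \ref{t2}}

\subsection{The Speed Lemma.} From now on $d\equiv\lambda$. In this case $a_T$ can be diagonalized exactly.

\begin{lemma}\label{speed}
We have $a_T(g)=\sum_j\psi(\mu_j)\langle g,\phi_j\rangle^2$ for a function $\psi$ that is increasing on $[0,1]$. Uniformly for $0\le\mu\le L\theta$,
$$\psi(\mu)=(\sigma+o(1))\mu,\qquad\text{where }\sigma=(1-q^2)s>0 .$$
\end{lemma}

\begin{proof}
The unlabeled tree is a Poisson($\lambda$) Galton--Watson tree $T$, and the killed walk does not depend on the labels. Along any ray from the root, the labels form a Markov chain with matrix $P$. Let $\Delta$ be the distance from $o$ to $v_t$. Then $a_T(g)=m\langle g,(I-\E P^\Delta)g\rangle$, so that
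$$\psi(\mu)=m\,\E\big[1-(1-\mu)^\Delta\big].$$
By \eqref{tail}, $\E\Delta^2\le2\ell^2$. Hence $\psi(\mu)=(m\,\E\Delta+o(1))\mu$ for $\mu\le L\theta$.

It remains to find $m\,\E\Delta$. At a node $v$, the expected change in the distance from $o$ is $(\deg(v)-2\cdot1_{v\ne o})/r(v)$. The expected number of visits to $v$ is $\mathbb P(v_t=v)\,r(v)/(m\lambda)$. Summing over $v$ gives
$$m\lambda\,\E\Delta=\E\deg(v_t)-2\,\mathbb P(v_t\ne o).$$
By reversibility and mass transport, $\E\deg(v_t)=\E\deg(o)=\lambda$.

Given $T$, the probability that $v_t=o$ is $\int m\lambda/(m\lambda+z)\,d\varrho(z)$, where $\varrho$ is the spectral measure of the combinatorial Laplacian of $T$ at $o$. As $m\to0$, this tends to $\varrho(\{0\})=1/|T|$, which is read as 0 for infinite $T$. The mean of $1-\deg/2$ over a finite tree is $1/|T|$. So mass transport and \eqref{mecke} give
$$\E\frac1{|T|}=\E\Big[1-\frac{\deg(o)}2;\ |T|<\infty\Big]=q-\frac{\lambda q^2}2 .$$
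Therefore
$$m\lambda\,\E\Delta\to\lambda-2+2q-\lambda q^2=(1-q)(\lambda(1+q)-2)=\lambda\sigma .$$
Finally, $\lambda=-\log(q)/(1-q)>2/(1+q)$, so $\sigma>0$.
\end{proof}

\subsection{Eigenvalues.} By Lemma \ref{avg} and \eqref{mass}, flat functions $g,g'$ now satisfy
\begin{equation}\label{mass2}
N(g,g')=(1-q^2)\langle g,g'\rangle+o(1)\|g\|\|g'\| .
\end{equation}
We repeat the first two steps of \S\ref{sfin}.

In Step 1, estimate \eqref{main} and Lemma \ref{speed} give $a_H(g)\le(\sigma\mu_j+o(\mu_j+\delta))\|g\|^2$. Hence $\nu_j\le s\mu_j+o(\mu_j+\delta)$.

In Step 2, the chosen function $g$ involves only eigenvalues in $[\mu_j,1/2]$, so $a_T(g)\ge\psi(\mu_j)\|g\|^2$. By \eqref{mass2}, $N(f)=(1-q^2+o(1))\|g\|^2$. Thus \eqref{key} gives $s\mu_j\le\nu_j+o(\nu_j+\delta)$. This proves (a).

\subsection{Eigenvectors.} Let $\phi$ be as in (b), with $\|\phi\|=1$, and let $f_0$ be the restriction of $f_\phi$ to $\cC$. By \eqref{main} and $\delta\le\mu$, we have $a_H(\phi)\le3\mu$.

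Let $f$ be any combination of eigenvectors of $H$ with eigenvalues at most $\theta$, and put $g=Sf$. The extension $\tilde f$ is constant on the components outside $\cC$. So \eqref{EL} gives
$$\cE_H(f_0,f)=m\langle\phi-f_\phi,\tilde f\rangle=a_H(\phi,g)+m\langle\phi-f_\phi,\tilde f-g\rangle .$$
By Lemma \ref{poin}, the last term is at most $(3\mu\,mM\,\cH(f))^{1/2}$ in absolute value. By \eqref{main} and Lemma \ref{speed},
$$|a_H(\phi,g)-\psi(\mu)\langle\phi,g\rangle|\le m\,(2\mu M\,\cH(f))^{1/2}.$$
By \eqref{near1}, \eqref{near2} and \eqref{mass2}, we have $\psi(\mu)\langle\phi,g\rangle=s\mu N(f_0,f)+o(\mu)N(f)^{1/2}$. Altogether,
$$|\cE_H(f_0,f)-s\mu N(f_0,f)|\le o(1)\,\mu^{1/2}\big(\cE_H(f)+\mu N(f)\big)^{1/2}.$$

Now let $f$ be the $N$-orthogonal projection of $f_0$ onto the eigenvalues below $(s-\varepsilon)\mu$, or onto those in $((s+\varepsilon)\mu,\theta]$. In either case the left-hand side equals $|\cE_H(f)-s\mu N(f)|$, which is at least $c_\varepsilon(\cE_H(f)+\mu N(f))$. Hence $N(f)=o(1)$.

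The projection of $f_0$ onto the eigenvalues above $\theta$ has squared $N$-norm at most $\cE_H(f_0)/\theta\le3/L$. Finally, $N(f_0-\phi)=o(1)$ and $N(\phi)=1-q^2+o(1)$. This proves (b). \qed

\section{Sharpness}\label{sharp}

\textbf{The additive error.} Join two cliques of size $K$ by a perfect matching, and keep each edge with probability $\lambda/K$. The underlying graph is $K$-regular and has $\mu_2=2/K$. With probability tending to $e^{-\lambda}$, no edge of the matching survives. Each clique still contains a giant component with probability tending to 1, so in that case $\nu_2=0$. An additive error of order $\pmax$ is therefore unavoidable.

\medskip
\textbf{The upper cutoff.} For the complete graph we have $\mu_2\ge1$. However, the giant component of $G(n,\lambda/n)$ typically contains paths of $c\log n$ consecutive vertices of degree two \cite{fr}. A test function supported on two such paths gives $\nu_2=O(L^{-2})$. So no comparison is possible above a negative power of $\log n$.

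\medskip
These examples leave only the powers of the logarithm undetermined. In particular, our theorems do not reach the choice $K\asymp\log n$ made in \cite{lmks}, and they concern independent edges rather than a fixed number of choices per point.
\begin{quote}
\textbf{Question.} Does Theorem \ref{t1} hold with additive error $O(\pmax\log n)$ for all eigenvalues that are $o(\log^{-2}n)$?
\end{quote}

\end{document}
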